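# The irregular grids on which pseudo-likelihood estimation of a COGARCH(p,q) model is consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gaussian pseudo-likelihood estimator of a stationary COGARCH(p,q) model observed on deterministic grids with bounded gaps. The noise is of pure jump type with a finite fourth moment, the kernel is positive with a simple dominant root, and the variance has a finite mean. We give a condition on the grids that is necessary and sufficient for consistency in all such models. When the mesh also vanishes fast enough and the observations do not cluster, we find the exact rate and the limit laws. Under high-frequency Poisson sampling the rate is $\sqrt{T/\log T}$, and other renewal schemes give non-Gaussian stable limits. Weighting by durations restores the rate $\sqrt T$ on all sufficiently fine grids, and is efficient for a noise of gamma type.

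## 1 Introduction

The COGARCH(1,1) process of Klüppelberg et al. (2004) and its higher order version (Brockwell et al., 2006) can in principle be fitted to data recorded at arbitrary times. Most estimators, however, were developed for equally spaced data (Haug et al., 2007; Bibbona and Negri, 2015; do Rêgo Sousa et al., 2019). For irregular data, Maller et al. (2008) proposed to maximize the Gaussian likelihood of a GARCH approximation. They conjectured that this leads to consistent estimation and left the large sample theory open.

Iacus et al. (2015) extended the procedure to order $(p,q)$. They support it with a convergence theorem in the Skorokhod metric, which does not determine the behaviour of the estimator. For order $(1,1)$ and vanishing mesh, asymptotic results were obtained by Kim and Lee (2013) and Iannace (2014). We know of no necessary condition for consistency, and of no asymptotic theory at higher order.

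Here we characterize the grids on which the estimator of Iacus et al. (2015) can be trusted. For times $0=t_0<\dots<t_N=T$ with bounded gaps $\Delta_i$, let $s>0$ solve $s^2=\sum_i\min(s,1/\Delta_i)$ and put
$$\rho=\frac sN,\qquad \delta=\frac1N\sum_{i}\max_{j\le i}\Delta_je^{-(t_i-t_j)}.$$
The estimator is consistent for all the models of Section 2 **if and only if** $\rho\to0$ and $\delta\to0$ (Theorem 9). In words, most gaps must be much longer than $1/N$, and most observations must have a finely sampled recent past. A vanishing mesh and a growing horizon are not enough, and adding observations can destroy consistency.

Under a mesh condition and a non-clustering condition, $\rho$ is the exact order of the error and the limit laws are explicit infinitely divisible laws (Theorem 10). The returns may have an infinite fourth moment throughout.

For Lévy driven equations whose state is observed at equidistant times, Gaussian quasi-likelihood has rate $\sqrt T$ (Masuda, 2013). Ogihara and Uehara (2026) study it for nonsynchronously observed Lévy processes. In our setting the state is hidden and is rebuilt by a nonlinear recursion, which is the origin of the condition on $\delta$. Stable limits are known for GARCH estimators with heavy tailed innovations (Hall and Yao, 2003). Here the grid produces them, even when the jumps of the noise are bounded.

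Section 2 collects the assumptions and some basic estimates. Section 3 proves the two main theorems. Section 4 applies them to renewal sampling and to the duration-weighted estimator.

## 2 Preliminaries

**Definition 1.** A *noise* is a Lévy process $(L_t)_{t\in\mathbb R}$ without Gaussian part, with $EL_1=0$, whose Lévy measure satisfies $\int x^2\nu(dx)=1$ and $\mu_4:=\int x^4\nu(dx)<\infty$.

We write $S$ for the quadratic variation of $L$, $\mathcal F_t$ for the $\sigma$-field of the increments of $L$ up to $t$, and $E_t$ for $E[\,\cdot\mid\mathcal F_t]$. Fix $1\le p\le q$. The COGARCH(p,q) equations are
$$dG_t=\sqrt{V_t}\,dL_t,\qquad V_t=\alpha_0+\mathbf a^\top Y_{t-},\qquad dY_t=BY_t\,dt+\mathbf e\,V_t\,dS_t. \tag{1}$$
Here $B$ is the companion matrix of $b(z)=z^q+b_1z^{q-1}+\dots+b_q$, $\mathbf e=(0,\dots,0,1)^\top$ and $\mathbf a=(a_1,\dots,a_p,0,\dots,0)^\top$. The parameter is $\theta=(\alpha_0,\mathbf a,\mathbf b)\in\mathbb R^{1+p+q}$. The kernel $k_\theta(t)=\mathbf a^\top e^{Bt}\mathbf e$ has Laplace transform $a(z)/b(z)$, where $a(z)=a_1+\dots+a_pz^{p-1}$.

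**Definition 2.** The *admissible set* $\mathcal A$ consists of the $\theta$ such that:

1) $\alpha_0>0$, $a_p>0$, and $a(z)$, $b(z)$ have no common zero;
2) $b(z)$ has a simple zero $-\lambda_\theta<0$, and its other zeros have smaller real part;
3) $k_\theta>0$ on $(0,\infty)$ and $\int_0^\infty k_\theta<1$.

Fix a compact set $\Theta\subset\mathcal A$, a true value $\theta^\circ\in\Theta$ and an upper bound $D$ for the gaps. Let $\lambda_*=\min_\Theta\lambda_\theta$ and $0<\kappa\le\min(1,\lambda_*/6)$. The positive constants $c,C$ may change from line to line and never depend on the grid.

The function $k_\theta(t)/t^{q-p}$ is analytic in $(\theta,t)$ and positive for $t\ge0$. As $t\to\infty$, $k_\theta$ and its derivatives are governed by the positive residue at $-\lambda_\theta$. Hence $\mathcal A$ is open and, uniformly on $\Theta$,
$$\begin{gathered}k_\theta(t)\asymp(t\wedge1)^{q-p}e^{-\lambda_\theta t},\qquad \|e^{Bt}\|\le Ce^{-\lambda_\theta t},\\ k_\theta(t+s)\ge e^{-Cs}k_\theta(t),\qquad |\partial k_\theta(t)|\le C(1+t)^3k_\theta(t).\end{gathered}\tag{2}$$
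Here and below, $\partial$ is any partial derivative in $\theta$ of order at most three.

The next bound adapts the ratio estimates of GARCH theory (Berkes et al., 2003; Francq and Zakoïan, 2004).

**Theorem 3.** *Let $\pi$ be a measure on $[0,\infty)$ with $z:=1+\int e^{-\kappa u}\pi(du)<\infty$, and let $v(\theta)=\alpha_0+\int k_\theta\,d\pi$. For $0\le\eta\le\lambda_*-\kappa$,*
$$\int e^{\eta u}k_\theta(u)\,\pi(du)\le Cv(\theta)\,z^{\eta/(\lambda_*-\kappa)}.$$
*For each $\varepsilon>0$ we have $|\partial v(\theta)|\le C_\varepsilon z^\varepsilon v(\theta)$ on $\Theta$, and $v(\theta^\circ)\le Cz^\varepsilon v(\theta)$ on a neighbourhood of $\theta^\circ$. The constants and the neighbourhood do not depend on $\pi$.*

*Proof.* The sub-probability measure $k_\theta\,d\pi/v(\theta)$ gives $e^{(\lambda_*-\kappa)u}$ an integral of at most $Cz$, so Jensen's inequality yields the first claim. The others follow because, by (2), $|\partial k_\theta(u)|\le C_\eta e^{\eta u}k_\theta(u)$, and $k_{\theta^\circ}(u)\le Ce^{\eta u}k_\theta(u)$ when $|\lambda_\theta-\lambda_{\theta^\circ}|\le\eta$. ∎

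We work with the stationary solution of (1) at $\theta^\circ$. Writing $k=k_{\theta^\circ}$, it is
$$V=\sum_{l\ge0}V^{[l]},\qquad V^{[0]}=\alpha_0^\circ,\qquad V_t^{[l+1]}=\int_{(-\infty,t)}k(t-s)V_s^{[l]}\,dS_s. \tag{3}$$
Its mean is $m=m_{\theta^\circ}$, where $m_\theta=\alpha_0/(1-\int k_\theta)$. With $d[G]=V\,dS$, put
$$V_t(\theta)=\alpha_0+\int_{(-\infty,t)}k_\theta(t-s)\,d[G]_s,\qquad H_t=\nabla\log V_t(\theta^\circ),\qquad J=E[H_0H_0^\top],$$
$$W_t=1+\int_{(-\infty,t]}e^{-\lambda_{\theta^\circ}(t-s)}\,d[G]_s.$$
Define $\bar W_t\ge W_t$ in the same way with $\kappa$ in place of $\lambda_{\theta^\circ}$. Finally let $U_{s,t}=(G_t-G_s)^2-([G]_t-[G]_s)$.

**Theorem 4.**

1) *$E\bar W_0^{1+\varepsilon_0}<\infty$ for some $\varepsilon_0\in(0,1]$, and $H_0$ has moments of all orders.*
2) *For $0\le t-s\le D+1$,*
$$E_sW_t^2\le CW_s^2,\qquad E_s|V_t-V_s|\le C(t-s)W_s,\qquad E_sU_{s,t}^2\le C(t-s)^2W_s^2,$$
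$$E_s\big[([G]_t-[G]_s)^2+(V_t-V_s)^2+(G_t-G_s)^4\big]\le C(t-s)W_s^2.$$
3) *If $\theta,\theta'\in\mathcal A$ and $V_0(\theta)=V_0(\theta')$ a.s., then $\theta=\theta'$. The matrix $J$ is positive definite.*

*Proof.* 1) Each step in (3) multiplies the $L^1$ norm by $\|k\|_1<1$, and the $L^2$ norm by at most $\|k\|_1+\mu_4^{1/2}\|k\|_2$. The contribution of $V^{[l]}$ to $\bar W$ obeys the same two bounds up to a constant. By Hölder's inequality its $L^{1+\varepsilon_0}$ norm decays geometrically for small $\varepsilon_0$. Theorem 3 gives $|H_0|\le C_\varepsilon\bar W_0^\varepsilon$.

2) Since $V_r\le CW_{r-}$, Gronwall's lemma gives $W_t\le W_s\prod_{s<r\le t}(1+C(S_r-S_{r-}))$. The product is independent of $\mathcal F_s$ and has second moment at most $e^{C(t-s)}$. Writing $dS_r=d(S_r-r)+dr$ then gives the bound for $[G]$. The bounds for $V$ follow from
$$|V_t-V_s|\le C(t-s)W_s+C([G]_t-[G]_s),$$
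and the bound for $G$ from the Burkholder–Davis–Gundy inequality. Finally,
$$E_sU_{s,t}^2=4\int_s^tE_s[(G_r-G_s)^2V_r]\,dr.$$
As $V_r\le CW_s+C([G]_r-[G]_s)$, the Cauchy–Schwarz inequality bounds the integrand by $C(r-s)W_s^2$.

3) Suppose that $c'+\int_{(-\infty,t)}f(t-s)\,d[G]_s=0$ a.s. at $t=0$, where $f$ is a decaying exponential polynomial. By stationarity and left continuity this holds for all $t$. If $f^{(l)}(0)$ were the first nonzero derivative of $f$ at zero, the $l$-th derivative of the path would jump whenever $G$ jumps. Hence $f=0$ and $c'=0$.

Taking $f=k_\theta-k_{\theta'}$ and using coprimality gives the first claim. For a null vector $(\dot\alpha_0,\dot{\mathbf a},\dot{\mathbf b})$ of $J$ we get $\dot\alpha_0=0$ and $\dot a(z)b(z)=a(z)\dot b(z)$. Thus $b$ divides $\dot b$, which has lower degree, and so $\dot b=\dot a=0$. ∎

We also need an averaging result of the type of Blum and Hanson (1960). For $g\in L^1(\mathcal F_0)$, let $g(t)$ be the same functional of the increments of $L$, shifted by $t$.

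**Theorem 5.** *Let $g_i$ belong to a fixed compact subset of $L^1(\mathcal F_0)$, and let $\pi_i$ be probability weights at times $s_i$, all depending on $n$. If the largest weight of a unit interval tends to zero, then $\sum_i\pi_i(g_i(s_i)-Eg_i)\to0$ in $L^1$.*

*Proof.* Approximate the compact set by finitely many bounded functionals of the increments in a window $[-K,0]$. For these, terms more than $K$ apart are independent, so the variance of the sum tends to zero. ∎

## 3 Main Results

For each $n$ we observe $G$ on a deterministic grid $0=t_0<\dots<t_N=T$. The gaps satisfy $\Delta_i=t_i-t_{i-1}\le D$, the mesh is $\bar\Delta=\max_i\Delta_i$, and the returns are $X_i=G_{t_i}-G_{t_{i-1}}$. The index $n$ is usually omitted.

We start the recursion of Iacus et al. (2015, Section 4) at $\hat Y_0=0$. After collecting terms it reads
$$\hat Y_i=e^{B\Delta_i}\hat Y_{i-1}+r_iX_i^2\,\mathbf e,\qquad r_i=\frac{\alpha_0+\mathbf a^\top e^{B\Delta_i}\hat Y_{i-1}}{\alpha_0+\mathbf a^\top\hat Y_{i-1}}. \tag{4}$$
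Let $\tilde B=B+\mathbf e\mathbf a^\top$, and let $\bar y=-m_\theta B^{-1}\mathbf e$ be the stationary mean of the state. The variance assigned to $X_i$ is $\Delta_i\hat v_i(\theta)$, where
$$\hat v_i(\theta)=m_\theta+\frac1{\Delta_i}\int_0^{\Delta_i}\mathbf a^\top e^{\tilde Bs}(\hat Y_{i-1}-\bar y)\,ds.$$
The estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
$$\hat M_n(\theta)=\sum_iw_i\,\ell_i(\hat v_i(\theta)),\qquad \ell_i(v)=\log v+\frac{X_i^2}{\Delta_iv}.$$
*Equal weights* $w_i=1/N$ give the pseudo-likelihood estimator. We treat *duration weights* $w_i=\Delta_i/T$ at the same time. We claim no novelty for them; to our knowledge they are the weights used by Kim and Lee (2013).

**Definition 6.** Let $f_i=w_i/(\rho_n\Delta_i)$, where $\rho_n>0$ is the unique number for which $\sum_i\Delta_i\min(f_i,f_i^2)=1$. Put
$$d_i=\max_{j\le i}\Delta_je^{-(t_i-t_j)},\qquad \delta_n=\sum_iw_id_i,\qquad \omega_n=\sup_s\sum_{i:\,t_{i-1}\in[s,s+1]}w_i.$$

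The definition and the Cauchy–Schwarz inequality give
$$\sum_{f_i>1}w_i\le\rho_n,\qquad \sum_{f_i\le1}\frac{w_i^2}{\Delta_i}\le\rho_n^2,\qquad \omega_n\le(D+2)\rho_n,\qquad \frac1{1+\sqrt T}\le\rho_n\le1. \tag{5}$$
Also $\rho_n=\sum_iw_i\min(1,f_i)$. For equal weights, $\rho_n\to0$ therefore means that, for every $K$, the proportion of gaps shorter than $K/N$ tends to zero.

A subscript $(i)$ denotes the value of a process at time $t_{i-1}$. Let $\bar V_i=E_{t_{i-1}}X_i^2/\Delta_i$, so that $|\bar V_i-V_{(i)}|\le C\Delta_iW_{(i)}$. With $u_{ij}=t_{i-1}-t_j$ for $j<i$, define
$$v_i(\theta)=\alpha_0+\sum_{j<i}k_\theta(u_{ij})X_j^2,\qquad Z_i=1+\sum_{j<i}e^{-\kappa u_{ij}}X_j^2.$$
Then $EZ_i\le C$ and, for $j<i$ and $0\le s\le5$,
$$Z_j\le Ce^{\kappa u_{ij}}Z_i,\qquad \Delta_j\le Cd_i^\kappa e^{\kappa u_{ij}},\qquad \sum_{j<i}e^{-\lambda_*u_{ij}}Z_j^sX_j^2\le CZ_i^{s+1}. \tag{6}$$

Two auxiliary results come first. One compares the nonlinear recursion with the linear filter $v_i$, and the other compares $v_i$ with the continuous model.

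**Theorem 7.** *For all data and all $\theta\in\Theta$:*

1) *$e^{-C\Delta_i}\le r_i\le1+C\Delta_iZ_i$ and $\|\hat Y_{i-1}\|\le CZ_i^2$;*
2) *$\alpha_0\le\hat v_i\le CZ_i^2$ and $|\hat v_i-v_i|\le Cd_i^\kappa Z_i^2$;*
3) *$-C\bar\Delta\le\log(\hat v_i/v_i)\le C\bar\Delta^{1-\kappa/\lambda_*}Z_i$.*

*Proof.* Put $y_i=\alpha_0+\mathbf a^\top\hat Y_i=\alpha_0+\sum_{j\le i}k_\theta(t_i-t_j)r_jX_j^2$. By induction and (2), $y_i\ge\alpha_0$, $r_i\ge e^{-C\Delta_i}$ and $y_i\ge r_iy_{i-1}$.

If $u_{ij}\le1$, it follows that $r_j\le y_j/\alpha_0\le Cy_{i-1}$. If $u_{ij}>1$, then $\|e^{Bu_{ij}}\|\le Ck_\theta(u_{ij})$. Summing the two kinds of terms in $\hat Y_{i-1}=\sum_{j<i}e^{Bu_{ij}}\mathbf e\,r_jX_j^2$ gives
$$\|\hat Y_{i-1}\|\le Cy_{i-1}Z_i. \tag{7}$$
Hence $|r_i-1|\le C\Delta_i\|\hat Y_{i-1}\|/y_{i-1}\le C\Delta_iZ_i$, and (6) completes 1).

Next write
$$\hat v_i=A_i+\sum_{j<i}\bar k_i(u_{ij})r_jX_j^2,\qquad \bar k_i(u)=\frac1{\Delta_i}\int_0^{\Delta_i}g_u(s)\,ds,\qquad A_i=m_\theta-m_\theta\int_0^\infty\bar k_i, \tag{8}$$
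where $g_u(s)=\mathbf a^\top e^{\tilde Bs}e^{Bu}\mathbf e$. Variation of constants gives
$$g_u(s)=k_\theta(s+u)+\int_0^sk_\theta(s-r)g_u(r)\,dr.$$
So $g_u(s)\ge k_\theta(s+u)$ and $\bar k_i\ge e^{-C\Delta_i}k_\theta$. From $\tilde B\bar y=-\alpha_0\mathbf e$ we get
$$A_i=\alpha_0+\frac{\alpha_0}{\Delta_i}\int_0^{\Delta_i}\!\int_0^sg_0(r)\,dr\,ds\ge\alpha_0.$$
These facts give the lower bounds in 2) and 3).

We also have $|\hat v_i-y_{i-1}|\le C\Delta_i(1+\|\hat Y_{i-1}\|)$ and $|y_{i-1}-v_i|\le C\sum_{j<i}k_\theta(u_{ij})\Delta_jZ_jX_j^2$. With (6) this proves 2). With (6), (7) and Theorem 3 it gives
$$\hat v_i/v_i\le(1+C\bar\Delta Z_i)\big(1+C\bar\Delta Z_i^{\lambda_*/(\lambda_*-\kappa)}\big).$$
Now use $\log(1+x)\le Cx^{1-\kappa/\lambda_*}$. ∎

**Theorem 8.** *For $\theta\in\Theta$ and each derivative $\partial$, order zero included, $\partial v_i(\theta)-\partial V_{(i)}(\theta)=\mathcal E_i-\mathcal P_i$, where*
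$$|\mathcal P_i|\le Ce^{-\kappa t_i}\bar W_0,\qquad \|\mathcal E_i\|_{1+\varepsilon_0}\le C\min(\bar\Delta^{1/2},d_i^{\kappa/2}).$$
*For order zero and $\theta=\theta^\circ$, also $E[\mathcal E_i^2/V_{(i)}]\le C\bar\Delta$.*

*Proof.* Let $g=\partial k_\theta$ and $\mathcal P_i=\int_{(-\infty,0]}g(t_{i-1}-s)\,d[G]_s$. Then $\mathcal E_i$ is the sum over $j<i$ of
$$g(u_{ij})U_{t_{j-1},t_j}+\int_{(t_{j-1},t_j]}\big(g(u_{ij})-g(t_{i-1}-s)\big)\,d[G]_s.$$
Let $\mathcal E_{i,l}$ collect the terms with $u_{ij}\in[l,l+1)$, and let $\Delta^{(l)}$ be their largest gap. The corresponding intervals lie in $[s_l,s_l+D+1]$, where $s_l=t_{i-1}-l-1-D$. The $U$ terms are martingale differences, so Theorem 4 gives
$$E_{s_l}\mathcal E_{i,l}^2\le C\Delta^{(l)}W_{s_l}^2\sup_{u\ge l}(|g(u)|+|g'(u)|)^2.$$
Hence $\|\mathcal E_{i,l}\|_{1+\varepsilon_0}\le Ce^{-\kappa l}(\Delta^{(l)})^{1/2}$. Sum over $l$ and use (6).

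For $g=k_{\theta^\circ}$ the supremum is at most $Ce^{-2\lambda_{\theta^\circ}l}$, while $V_{(i)}\ge ce^{-\lambda_{\theta^\circ}l}W_{s_l}$ by (2). Thus $E[\mathcal E_{i,l}^2/V_{(i)}]\le C\bar\Delta e^{-\lambda_{\theta^\circ}l}EW_0$, and Minkowski's inequality concludes. ∎

**Theorem 9.** *Consider any sequence of deterministic grids with gaps at most $D$, with equal weights or with duration weights.*

1) *If $\rho_n\to0$ and $\delta_n\to0$, then $\hat\theta_n\to\theta^\circ$ in probability for every noise, every compact $\Theta\subset\mathcal A$ and every $\theta^\circ\in\Theta$.*
2) *Otherwise there are a symmetric compound Poisson noise and $\theta^\circ,\theta'\in\mathcal A$ such that $\hat\theta_n$ is inconsistent for every compact $\Theta\subset\mathcal A$ containing $\theta^\circ$ and $\theta'$.*

*Proof.* There are four steps:

- sufficiency;
- a family of test models;
- necessity of $\rho_n\to0$;
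- necessity of $\delta_n\to0$.

**Step 1.** Assume $\rho_n\to0$. If $\varphi_i$ is $\mathcal F_{t_{i-1}}$-measurable and the variables $\varphi_iW_{(i)}$ are uniformly integrable, then
$$\sum_iw_i\varphi_i\big(X_i^2/\Delta_i-\bar V_i\big)\to0\quad\text{in }L^1. \tag{9}$$
Indeed, by (5) the terms with $f_i>1$ contribute $O(\rho_n)$. Those with $|\varphi_i|W_{(i)}>K$ contribute uniformly little when $K$ is large. The rest is a martingale of variance at most $CK^2\rho_n^2$, by Theorem 4 and (5).

Assume also $\delta_n\to0$. The functions $v_i(\cdot)$ and $V_{(i)}(\cdot)$ have Lipschitz constants $CZ_i$ and $C\bar W_{(i)}$. Theorems 7 and 8 therefore show that $\sup_\Theta|\hat v_i(\theta)-V_{(i)}(\theta)|\to0$ in probability whenever $d_i\to0$ and $t_i\to\infty$. Both functions are bounded below, and their logarithms are bounded above by $C+2\log Z_i+\log\bar W_{(i)}$. By conditioning on $\mathcal F_{t_{i-1}}$ and uniform integrability,
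$$E\sup_\Theta|\ell_i(\hat v_i(\theta))-\ell_i(V_{(i)}(\theta))|$$
is bounded, and is uniformly small when $d_i\le\tau$, $t_i\ge1/\tau$ and $\tau$ is small. The other indices have weight at most $\delta_n/\tau+(1+1/\tau)\omega_n\to0$. So we may replace $\hat M_n$ by $M_n^*(\theta)=\sum_iw_i\ell_i(V_{(i)}(\theta))$.

By (9), the bound $\sum_iw_i\Delta_i\le\delta_n$ and Theorem 5,
$$M_n^*(\theta)\to M(\theta):=E[\log V_0(\theta)+V_0/V_0(\theta)]$$
in probability. The convergence is uniform, since Theorems 3 and 4 bound the Lipschitz constant of $M_n^*$ in $L^1$.

Put $\Phi(x)=\log x+1/x-1$, which is positive for $x\ne1$. By Theorem 4, $M(\theta)-M(\theta^\circ)=E\Phi(V_0(\theta)/V_0)>0$ for $\theta\ne\theta^\circ$. This proves 1).

**Step 2.** Fix $(1,\mathbf a,\mathbf b)\in\mathcal A$ and a compact neighbourhood $\mathcal K\subset\mathcal A$ of $[1/2,2]\times\{(\mathbf a,\mathbf b)\}$. From now on $\lambda_*$ and $\kappa$ refer to $\mathcal K$. For small $\eta$ take $\theta^\circ=(1,\eta\mathbf a,\mathbf b)$, so that $m=1+O(\eta)$. Let $\mathcal U$ be the ball of radius $\eta^3$ around $\theta^\circ$.

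The noise has jumps $\pm\Lambda^{-1/2}$, with equal probabilities, at rate $\Lambda$. Its increments on the grid are denoted by $\zeta_i$. In Steps 2–4, the constants $c,C$ depend neither on $\eta$ nor on $\Lambda$.

Let $(\alpha,\mathbf a',\mathbf b')\in\mathcal K$ and $0<\eta'\le1$. At the parameter $(\alpha,\eta'\mathbf a',\mathbf b')$, the sequence $\eta'\hat Y_i$ solves (4) for the parameter $(\alpha,\mathbf a',\mathbf b')$ and the data $\eta'X_i^2$, with the same $r_i$. So part 1) of Theorem 7 holds uniformly in $\eta'$, and
$$\alpha\le\hat v_i\le\alpha+C\eta'Z_i^2. \tag{10}$$
It suffices to find $\eta$, $\Lambda$ and $\theta'$ with
$$\limsup_nP\big(\hat M_n(\theta')<\inf_{\mathcal U}\hat M_n\big)>0. \tag{11}$$

**Step 3.** Suppose that $\rho_n$ is bounded below along a subsequence. Take $\Lambda=1/(2D)$, and put $\Xi_n=\sum_iw_i\zeta_i^2/\Delta_i$ and $\phi_0(x)=e^{-x}-1+x\ge0$. An interval containing exactly one jump has $\zeta_i^2-\Delta_i\ge D$. Therefore
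$$Ee^{1-\Xi_n}=\prod_i\Big(1+E\phi_0\big(w_i(\zeta_i^2-\Delta_i)/\Delta_i\big)\Big)\ge1+c\sum_i\Delta_i\phi_0(D\rho_nf_i)\ge1+c\rho_n^2.$$
Since $e^{1-\Xi_n}\le e$, there is $c'\in(0,1/2)$ with $P(\Xi_n\le1-c')\ge c'$ along the subsequence.

As $V\ge1$, we have $E(X_i-\zeta_i)^2\le(m-1)\Delta_i$, and so $E|X_i^2-\zeta_i^2|\le C\sqrt\eta\,\Delta_i$. Let $\theta'=(1-c',\eta\mathbf a,\mathbf b)$. Use (10), the independence of $\zeta_i$ and $Z_i$, and the bound $\log(1+x)+\min(1,x)\le2\sqrt x$. They give
$$E\sup_{\theta\in\mathcal U\cup\{\theta'\}}\big|\hat M_n(\theta)-\log\alpha_0-\Xi_n/\alpha_0\big|\le C\sqrt\eta.$$
On the event $\{\Xi_n\le1-c'\}$, moving $\alpha_0$ from $1$ to $1-c'$ lowers $\log\alpha_0+\Xi_n/\alpha_0$ by at least $-\log(1-c')-c'>0$. Hence (11) holds for small $\eta$.

**Step 4.** Suppose that $\rho_n\to0$ and that $\delta_n$ is bounded below along a subsequence. We show that long gaps make $\hat v_i$ fluctuate even when the true variance is almost constant.

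*(a) Many observations follow a long gap.* There is $\varepsilon>0$ such that
$$I_n=\{i:\ \Delta_je^{-(t_i-t_j)}\ge\varepsilon\text{ for some }j<i\}$$
has weight at least $\varepsilon$ for large $n$ in the subsequence. With $j\le i$ in place of $j<i$, this follows from $d_i\le D$. It remains to treat the case where the gaps of length at least some $\varepsilon'$ themselves carry weight at least $\varepsilon'$.

For equal weights, $N\to\infty$, and all but $1+\varepsilon'N/2$ of these gaps have another one at most $2/\varepsilon'$ places earlier. For duration weights, $T\to\infty$, and there are at least $\varepsilon'T/D$ such gaps. The time intervals of length $\varepsilon'$ that follow them are disjoint, and all but the last lie in $[0,T]$. The claim follows in both cases.

*(b) The variance is almost constant.* Let $o_\Lambda(1)$ denote quantities that tend to zero as $\Lambda\to\infty$ for fixed $\eta$, uniformly over grids. Since $\mu_4=1/\Lambda$, the series (3) is bounded in $L^2$ for large $\Lambda$, and
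$$(1-\|k\|_1)\|V_0-m\|_2\le\Lambda^{-1/2}\|k\|_2\|V_0\|_2.$$
Consequently
$$E|\bar V_i-m|=o_\Lambda(1),\qquad E|X_j^2-m\zeta_j^2|=o_\Lambda(1)\,\Delta_j. \tag{12}$$

*(c) The fitted variance fluctuates.* We find $c_1,c_2>0$, independent of $\eta$, such that for large $\Lambda$
$$P(\hat v_i(\theta^\circ)\le m-c_1\eta)\ge c_2\qquad(i\in I_n). \tag{13}$$
For $\tau\le\varepsilon$ let $\mathcal L=\{j<i:\Delta_je^{-(t_i-t_j)}\ge\tau\}$. Its size is bounded in terms of $\tau$, and the other $j<i$ have $\Delta_j\le C\tau^\kappa e^{\kappa u_{ij}}$. At $\theta^\circ$ we have $\bar k_i(u)+|\bar k_i'(u)|\le C\eta e^{-\lambda_*u}$. So (6) and (8) give
$$\hat v_i\le F:=A_i+\sum_{j\notin\mathcal L}\bar k_i(u_{ij})X_j^2+C\eta\Big(\tau^\kappa Z_i^2+Z_i\sum_{j\in\mathcal L}X_j^2\Big).$$
Let $F^*$ and $Z_i^*$ be obtained from $F$ and $Z_i$ by replacing every $X_j^2$ with $m\zeta_j^2$. By (12), $F-F^*\to0$ in probability as $\Lambda\to\infty$, uniformly over grids.

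Let $\Sigma$ be the first sum in $F^*$. Its mean is a Riemann sum for $m\int\bar k_i=m-A_i\le C\eta$, with some intervals left out and with discretization error at most $C\eta\tau^\kappa$. One omitted interval has length at least $\varepsilon$ and bounded age. As $\bar k_i\ge ck_{\theta^\circ}$, we get $E\Sigma\le m-A_i-5c_1\eta$ for some $c_1>0$ and all small $\tau$.

By Markov's inequality there are $c,K$, independent of $\tau$, such that with probability at least $c$
$$\Sigma\le m-A_i-4c_1\eta\qquad\text{and}\qquad 1+m\sum_{j\notin\mathcal L}e^{-\kappa u_{ij}}\zeta_j^2\le K.$$
Fix $\tau$ with $C\tau^\kappa(K+1)^2\le c_1$, and $\sigma\in(0,1]$ with $C(K+1)\sigma\le c_1$. The event $\{m\sum_{j\in\mathcal L}\zeta_j^2\le\sigma\}$ is independent of the previous one. Its probability is bounded below for large $\Lambda$ by the central limit theorem, since $\tau\le\Delta_j\le D$ on $\mathcal L$. On both events together, $F^*\le m-2c_1\eta$. This proves (13).

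*(d) A nearly constant fit does better.* For fixed $\theta$ covered by (10), (9) and (12) give
$$\limsup_nE\Big|\hat M_n(\theta)-1-\log m-\sum_iw_i\Phi(\hat v_i(\theta)/m)\Big|=o_\Lambda(1).$$
The total weight of the indices with $\hat v_i(\theta^\circ)\le m-c_1\eta$ is at most one and has mean at least $\varepsilon c_2$. So at $\theta^\circ$ the last sum exceeds $c_3\eta^2$ with probability at least $c_3$, where $c_3>0$ does not depend on $\eta$. At $\theta'=(m,\eta^6\mathbf a,\mathbf b)$ its mean is at most $\sum_iw_iE\log(1+C\eta^6Z_i^2)\le C\eta^3$, by (10).

*(e) Uniformity over $\mathcal U$.* Let $O_i=\sup_{\mathcal U}\|\hat Y_{i-1}(\theta)-\hat Y_{i-1}(\theta^\circ)\|\le CZ_i^2$. From (4), $|r_j(\theta)-r_j(\theta^\circ)|\le CZ_j(\eta^3Z_j^2+\eta O_j)$ on $\mathcal U$. Hence
$$O_i\le C\eta^3Z_i^4+C\eta\sum_{j<i}e^{-\lambda_*u_{ij}}Z_jO_jX_j^2.$$
Using (6) twice, we get first $O_i\le C\eta Z_i^4$ and then $O_i\le C\eta^2Z_i^6$. Thus $|\hat v_i(\theta)-\hat v_i(\theta^\circ)|\le C\eta^3Z_i^6$ on $\mathcal U$.

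The function $z\mapsto\min(\eta^3z^6,1+\log z)$ is Lipschitz on $[1,\infty)$. Moreover $E|Z_i-Z_i^*|=o_\Lambda(1)$, and Rosenthal's inequality gives $E(Z_i^*)^6\le C$ for $\Lambda\ge1$. Therefore
$$E\sup_{\mathcal U}|\hat M_n(\theta)-\hat M_n(\theta^\circ)|\le C\max_iE\min(\eta^3Z_i^6,1+\log Z_i)+o_\Lambda(1)\le C\eta^3+o_\Lambda(1).$$

By (d) and (e), $\theta'$ gains $c_3\eta^2$ over $\mathcal U$ with probability at least $c_3$, up to errors whose mean is asymptotically at most $C\eta^3+o_\Lambda(1)$. Choosing $\eta$ small and then $\Lambda$ large gives (11). ∎

**Remark.** For equidistant grids the criterion reads $T\to\infty$ and $\bar\Delta\to0$. It fails on a fixed horizon, and it fails for daily data with weekends and holidays.

**Remark.** Short gaps can bias the equally weighted estimator in every model. Let $t_{2i}=i\tau_n$ and $t_{2i+1}=i\tau_n+\varepsilon_n$, with $\tau_n\to0$, $T\to\infty$ and $N\varepsilon_n\to0$.

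With probability tending to one, no jump larger than a given $\sigma$ falls in a short gap. The rest of the noise contributes at most $C\int_{|x|\le\sigma}x^2\nu(dx)+o(1)$ to the mean of $X_i^2/\Delta_i$ there. So the short gaps contribute $o_P(1)$ to $\sum_iw_iX_i^2/\Delta_i$, while (9) holds for the long ones.

Step 1 now gives the limit $E[\log V_0(\theta)+V_0/(2V_0(\theta))]$. Hence $\hat\theta_n\to(\alpha_0^\circ/2,\mathbf a^\circ/2,\mathbf b^\circ)$ whenever this point is in $\Theta$. Deleting every second observation restores consistency.

We turn to the limit law. Put $\chi_i=S_{t_i}-S_{t_{i-1}}-\Delta_i$ and
$$\psi(u)=\int(e^{\mathrm iux^2}-1-\mathrm iux^2)\,\nu(dx).$$
Then $Ee^{\mathrm iu\chi_i}=e^{\Delta_i\psi(u)}$ and $|\psi(u)|\le C\min(|u|,u^2)$.

**Theorem 10.** *Let $\theta^\circ$ be interior to $\Theta$. For either choice of weights, assume that $\rho_n\to0$ and that $\bar\Delta^\gamma=O(\rho_n^2)$ for some $\gamma\in(0,1)$. Then $\hat\theta_n-\theta^\circ=O_P(\rho_n)$. If also $\omega_n=o(\rho_n)$, the following hold.*

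1) *We have*
$$\rho_n^{-1}J(\hat\theta_n-\theta^\circ)=\sum_if_iH_{(i)}\chi_i+o_P(1), \tag{14}$$
*and, locally uniformly in $z$,*
$$E\exp\big(\mathrm iz^\top J(\hat\theta_n-\theta^\circ)/\rho_n\big)-\exp\Big(\sum_i\Delta_iE\psi(f_iz^\top H_0)\Big)\to0. \tag{15}$$
2) *There is no subsequence along which $\hat\theta_n-\theta^\circ=o_P(\rho_n)$.*
3) *The sequence $(\hat\theta_n-\theta^\circ)/\rho_n$ has a centred Gaussian limit if and only if $\sum_{f_i>\varepsilon}w_i=o(\rho_n)$ for every $\varepsilon>0$. The limit is then $\mathcal N(0,\mu_4J^{-1})$.*

*Proof.* The estimator is consistent by Theorem 9. Let $M_n(\theta)=\sum_iw_i\ell_i(v_i(\theta))$.

**Step 1: removing the nonlinearity.** Choose $\kappa$ and $\varepsilon$ so small that $(1-\kappa/\lambda_*)(1-\varepsilon)>\gamma$ and $\varepsilon<\varepsilon_0/(1+\varepsilon_0)$. The variables $W_{(i)}Z_i^\varepsilon$ are then uniformly integrable. With $x_n=\bar\Delta^{1-\kappa/\lambda_*}$, Theorem 7 gives
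$$|\ell_i(\hat v_i)-\ell_i(v_i)|\le Cx_nZ_i+C\frac{X_i^2}{\Delta_iv_i}\min(1,x_nZ_i).$$
By Theorem 8, $V_{(i)}+\mathcal E_i\le C\bar W_0v_i(\theta^\circ)$. Distinguish whether $|\mathcal E_i|\le V_{(i)}/2$ or not, and use Theorem 3. On a neighbourhood $\mathcal U$ of $\theta^\circ$ this yields
$$\frac1{v_i(\theta)}\le C\bar W_0Q_i,\qquad Q_i=\frac{Z_i^\varepsilon}{V_{(i)}}+\min\Big(1,\frac{\mathcal E_i^2}{V_{(i)}^2}\Big).$$
Since $\bar V_i\le V_{(i)}+C\bar\Delta W_{(i)}$,
$$E[\bar V_iQ_i\min(1,x_nZ_i)]\le x_n^{1-\varepsilon}EZ_i+E[\mathcal E_i^2/V_{(i)}]+C\bar\Delta\le Cx_n^{1-\varepsilon}.$$
The factor $\bar W_0$ is common to all terms. Therefore
$$\sup_{\mathcal U}|\hat M_n-M_n|=O_P(x_n^{1-\varepsilon})=o_P(\rho_n^2). \tag{16}$$

**Step 2: the score.** All quantities are evaluated at $\theta^\circ$. By Theorem 3, $\hat H_i=\nabla\log v_i$ has bounded moments of all orders. Write $X_i^2=\Delta_i\bar V_i+V_{(i)}\chi_i+R_i$. The remainder $R_i$ is the conditionally centred version of
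$$U_{t_{i-1},t_i}+\int_{(t_{i-1},t_i]}(V_s-V_{(i)})\,dS_s,$$
so $E_{t_{i-1}}R_i^2\le C\Delta_i^2W_{(i)}^2$ by Theorem 4. Now
$$\begin{aligned}-\nabla M_n={}&\rho_n\sum_if_iH_{(i)}\chi_i+\sum_i\frac{w_i}{\Delta_i}\Big(\frac{\hat H_iV_{(i)}}{v_i}-H_{(i)}\Big)\chi_i\\&+\sum_iw_i\hat H_i\frac{\bar V_i-v_i}{v_i}+\sum_i\frac{w_i}{\Delta_i}\frac{\hat H_i}{v_i}R_i.\end{aligned}$$

The first term is $O_P(\rho_n)$. To see this, bound the part with $f_i\le1$ in $L^2$, and the rest in $L^1$ using $E|\chi_i|\le2\Delta_i$.

Apart from the weights and $\chi_i$, the summands of the second and third terms are at most
$$C(1+|H_{(i)}|+|\hat H_i|)\big(|v_i-V_{(i)}|+|\nabla v_i-\nabla V_{(i)}|+\bar\Delta W_{(i)}\big).$$
By Hölder's inequality and Theorem 8, both terms have $L^1$ norm at most $C\sum_iw_i(\bar\Delta^{1/2}+e^{-\kappa t_i})\le C(\bar\Delta^{1/2}+\omega_n)$.

Split the fourth term into groups with $t_{i-1}\in[l,l+1)$. Within a group, $W_{(i)}\le CW_{l+1}$, and $Z_i$ is at most $C$ times its last value. The martingale inequality $E|\mathcal M|\le3E\langle\mathcal M\rangle^{1/2}$ bounds the group in $L^1$ by $C(\sum_{\text{group}}w_i^2)^{1/2}$. Both choices of weights satisfy $T\sum_iw_i^2\le\bar\Delta$, so the total is at most $C\bar\Delta^{1/2}$.

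As $\bar\Delta^{1/2}=o(\rho_n)$, we have shown that
$$-\nabla M_n(\theta^\circ)=\rho_n\sum_if_iH_{(i)}\chi_i+o_P(\rho_n)+O_P(\omega_n). \tag{17}$$

**Step 3: the quadratic expansion.** At $\theta^\circ$,
$$\nabla^2M_n=\sum_iw_i\Big[\frac{\nabla^2v_i}{v_i}\Big(1-\frac{X_i^2}{\Delta_iv_i}\Big)+\hat H_i\hat H_i^\top\Big(\frac{2X_i^2}{\Delta_iv_i}-1\Big)\Big].$$
By (9) we may replace $X_i^2/\Delta_i$ by $\bar V_i$. By Theorem 8 and uniform integrability we may then replace the sum by $\sum_iw_iH_{(i)}H_{(i)}^\top$, which tends to $J$ by Theorem 5. The third derivatives of $M_n$ are uniformly bounded by $C\sum_iw_iZ_i^\varepsilon(1+X_i^2/\Delta_i)=O_P(1)$.

Let $\theta_n^*=\theta^\circ-J^{-1}\nabla M_n(\theta^\circ)=\theta^\circ+O_P(\rho_n)$. By (16), $M_n(\hat\theta_n)\le M_n(\theta_n^*)+o_P(\rho_n^2)$. Taylor's formula turns this into
$$(\hat\theta_n-\theta_n^*)^\top J(\hat\theta_n-\theta_n^*)\le o_P(|\hat\theta_n-\theta^\circ|^2+\rho_n^2).$$
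So $\hat\theta_n=\theta_n^*+o_P(\rho_n)$. With (5) and (17), this proves the rate bound and (14).

**Step 4: the law.** Let $z$ stay bounded. The variables $\psi(fz^\top H_0)/\min(f,f^2)$ are dominated by $C(1+|H_0|^2)$ and extend continuously to $f\in[0,\infty]$. They therefore lie in a compact subset of $L^1$.

The weights $\Delta_i\min(f_i,f_i^2)$ give each unit interval mass at most $\omega_n/\rho_n\to0$. By Theorem 5, the sum $\sum_i\Delta_i\psi(f_iz^\top H_{(i)})$ differs from its mean by $o_P(1)$. The same is true of the sum of the absolute values, which thus stays below a constant $K$ with probability tending to one.

We now use the conditioning argument of Jakubowski (1986). The products
$$\prod_{j\le i}\exp\big(\mathrm if_jz^\top H_{(j)}\chi_j-\Delta_j\psi(f_jz^\top H_{(j)})\big),$$
stopped just before the predictable sum of absolute values exceeds $K$, form a bounded martingale with mean one. Taking its terminal expectation and using (14) gives (15).

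**Step 5: exactness and normality.** As $V_t(\theta)$ is linear in $(\alpha_0,\mathbf a)$, the vector $z_0=(\alpha_0^\circ,\mathbf a^\circ,0)$ satisfies $z_0^\top H_t=1$. The projection of (14) on $z_0$ is therefore $\Upsilon_n+o_P(1)$, with $\Upsilon_n=\sum_if_i\chi_i$. For $u\ge0$,
$$\log Ee^{-u\Upsilon_n}=\sum_i\Delta_i\phi(uf_i),\qquad \phi(u)=\int\phi_0(ux^2)\,\nu(dx)\asymp\min(u,u^2).$$
This is bounded in $n$ for every $u$, so $e^{-u\Upsilon_n}$ is uniformly integrable. At $u=1$ it is also bounded away from zero, which proves 2).

If the limit is centred Gaussian, comparing $u=1$ and $u=2$ gives
$$\sum_i\Delta_i\big(4\phi(f_i)-\phi(2f_i)\big)\to0.$$
The ratio $\phi(u)/u^2$ is strictly decreasing, and $\phi(u)/u\to1$ at infinity. So $4\phi(f)-\phi(2f)$ is positive, and at least $c_\varepsilon f$ for $f>\varepsilon$. Hence $\sum_{f_i>\varepsilon}\Delta_if_i\to0$, which is the condition in 3).

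Conversely, under that condition the exponent in (15) tends to $-\mu_4z^\top Jz/2$, because $E\psi(fz^\top H_0)/f^2$ has this limit as $f\to0$. ∎

We do not claim that the mesh condition in Theorem 10 is the weakest possible.

## 4 Pseudo-Likelihood Estimation under Renewal Sampling and with Duration Weights

Let $\Delta_i=\tau_n\xi_i$ for $i\le N$. The $\xi_i$ are positive, i.i.d. and independent of $L$, with mean one and moments of all orders. Put $T_n=N\tau_n$, which is asymptotically equivalent to the horizon.

**Theorem 11.** *Use equal weights and let $\theta^\circ$ be interior to $\Theta$. Assume that $T_n\to\infty$ and $T_n\tau_n^\gamma\to0$ for some $\gamma\in(0,1)$.*

1) *If $E\xi_1^{-1}<\infty$, then $\sqrt{T_n}(\hat\theta_n-\theta^\circ)\Rightarrow\mathcal N(0,E[\xi_1^{-1}]\,\mu_4J^{-1})$.*
2) *If $P(\xi_1\le x)\sim c_0x$ as $x\downarrow0$, with $c_0>0$, then*
$$\sqrt{T_n/\log T_n}\,(\hat\theta_n-\theta^\circ)\Rightarrow\mathcal N\big(0,\tfrac12c_0\mu_4J^{-1}\big).$$
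*Poisson sampling has $c_0=1$.*
3) *If $P(\xi_1\le x)\sim c_0x^\beta$ with $c_0>0$ and $0<\beta<1$, then $T_n^{\beta/(1+\beta)}J(\hat\theta_n-\theta^\circ)$ converges to the $(1+\beta)$-stable law with characteristic exponent*
$$c_0\beta\,\Gamma(-1-\beta)\int|x|^{2+2\beta}\nu(dx)\;E\big[(-\mathrm iz^\top H_0)^{1+\beta}\big].$$

*Proof.* Eventually $N\le\tau_n^{-2}$. So for every $\varepsilon>0$, $\bar\Delta\le\tau_n^{1-\varepsilon}$ with probability tending to one. By Chernoff's bound, $\lceil2/\tau_n\rceil$ given consecutive gaps have sum at most one with probability at most $e^{-c/\tau_n}$. Hence $\omega_n\le C/T_n$ with probability tending to one. In view of (5), the conditions on $\bar\Delta$ and $\omega_n$ in Theorem 10 hold in probability.

Let $\sigma_n$ be $T_n^{1/2}$, $(T_n\log T_n)^{1/2}$ and $T_n^{1/(1+\beta)}$ in the three cases. Let $g$ be continuous, with $|g(f)|\le C\min(f,f^2)$ and $g(f)/f^2\to g_0$ at zero. The sum $\sum_i\Delta_ig(1/(\sigma_n\xi_i))$ has mean $T_nE[\xi_1g(1/(\sigma_n\xi_1))]$, whose limit we compute in each case.

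- In case 1) it is $g_0E\xi_1^{-1}$, by dominated convergence.
- In case 2) it is $g_0c_0/2$. The part $\xi_1\le K/\sigma_n$ contributes $O(KT_n/\sigma_n^2)\to0$, while $E[\xi_1^{-1};\xi_1>K/\sigma_n]\sim c_0\log\sigma_n$. Now let $K\to\infty$.
- In case 3) it is $c_0\beta\int_0^\infty g(f)f^{-2-\beta}\,df$. Indeed $\sigma_n^\beta P(\sigma_n\xi_1\le y)$ tends to $c_0y^\beta$ and is at most $Cy^\beta$, while $|yg(1/y)|\le C\min(1,1/y)$.

The summands are independent and $O(\tau_n/\sigma_n)$, and the sum of their absolute values has bounded mean. So the sum itself converges in probability to the same limit.

The choice $g(f)=\min(f,f^2)$ shows that $\rho_n\asymp\sigma_n/T_n\to0$. Condition on the grid and pass to subsequences along which all these statements hold almost surely. Then (15), with $g(f)=E\psi(fz^\top H_0)$ and $g_0=-\mu_4z^\top Jz/2$, gives the three limits. In case 3) we use
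$$\int_0^\infty(e^{\mathrm ifu}-1-\mathrm ifu)f^{-2-\beta}\,df=\Gamma(-1-\beta)(-\mathrm iu)^{1+\beta}.\qquad∎$$

Case 3) covers gamma and Weibull durations with shape below one. The last result shows that these losses are due to the equal weights.

**Theorem 12.** *Use duration weights and let $\theta^\circ$ be interior to $\Theta$. On any deterministic grids with $T\to\infty$ and $T\bar\Delta^\gamma=O(1)$ for some $\gamma\in(0,1)$, and for every noise,*
$$\sqrt T(\hat\theta_n-\theta^\circ)\Rightarrow\mathcal N(0,\mu_4J^{-1}).$$
*For the noise with $\nu(dx)=e^{-x^2/\mu_4}(\mu_4|x|)^{-1}dx$, the estimator is regular and efficient in the sense of Hájek and Le Cam. This holds even among estimators that know $\nu$ and observe the whole path of $G$ on $[0,T]$.*

*Proof.* Here $\rho_n=f_i=T^{-1/2}$ and $\omega_n\le(D+1)/T$, so Theorem 10 gives the limit. Since $H$ is continuous in $L^2$, (14) becomes
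$$\sqrt T(\hat\theta_n-\theta^\circ)=J^{-1}\mathcal S_T+o_P(1),\qquad \mathcal S_T=T^{-1/2}\int_0^TH_t\,d(S_t-t). \tag{18}$$

For the stated noise, $S$ is a gamma process; its likelihood is used in the same way by Belomestny et al. (2022). Enlarge the experiment by revealing the increments of $L$ before time zero, whose law does not depend on $\theta$. The stationary initial state is a function of these increments, and by (3) it is continuous in $\theta$ in $L^1$. So, under $\theta^\circ$ and as $\theta\to\theta^\circ$, the variance $V_t^\theta$ that $\theta$ assigns to the observations equals $V_t(\theta)+o_P(1)e^{-\kappa t}$, uniformly in $t\ge0$.

The process $G$ is the sum of its jumps. Under $\theta$ their compensator is $e^{-x^2/(\mu_4V_t^\theta)}(\mu_4|x|)^{-1}dx\,dt$, and it determines the law because (1) is pathwise unique. Two such compensators have a ratio $y(t,x)$ for which $y-1$ is integrable. Girsanov's theorem (Jacod and Shiryaev, 2003, Section III.5) then gives the log-likelihood ratio as the sum of $\log y$ over the jumps minus the integral of $y-1$ against the reference compensator. By Frullani's integral this equals
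$$-\frac1{\mu_4}\int_0^T\Big[\log\frac{V_t^\theta}{V_t}\,dt+\Big(\frac{V_t}{V_t^\theta}-1\Big)dS_t\Big].$$

Take $\theta=\theta^\circ+u/\sqrt T$. Replacing $V_t^\theta$ by $V_t(\theta)$ costs $o_P(1)$. The integral then has gradient $-\sqrt T\mathcal S_T$ at $\theta^\circ$. Its Hessian there is $TJ+o_P(T)$ by the ergodic theorem, and its third derivatives are $O_P(T)$ by Theorems 3 and 4. The log-likelihood ratio is therefore
$$\mu_4^{-1}\big(u^\top\mathcal S_T-\tfrac12u^\top Ju\big)+o_P(1),\qquad \mathcal S_T\Rightarrow\mathcal N(0,\mu_4J).$$
This is local asymptotic normality with information $J/\mu_4$. Expansion (18) is the one that characterizes regular efficient estimators (van der Vaart, 1998, Chapter 8). ∎
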